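# Subjective Equilibrium and Time Consistency in Repeated Games

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a subjective η-equilibrium of a repeated game, every player optimizes against private beliefs about the others, and these beliefs forecast the play with an error of at most η. Kalai and Lehrer (1993b) proved that, with discounting and perfect monitoring, such behavior is close to that of an ε-Nash equilibrium once η is small enough. Their notion of closeness covers the whole infinite play.

The incentive condition in this conclusion has a much shorter reach. An ε-Nash equilibrium is evaluated at the first date, so it may prescribe large mistakes at late dates or after unlikely histories. A *time-consistent* ε-Nash equilibrium excludes this. It must remain an ε-Nash equilibrium after every history of positive probability, with payoffs evaluated from that history on. Kalai and Lehrer raise this point at the end of their Section 4. To obtain time consistency they propose a stronger hypothesis, that the ratio of true to believed probability be near one at *every* possible history. Bayesian learning need not deliver this. A player who is unsure which of two biased coins an opponent tosses never meets the condition, however long he watches.

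This paper shows that the stronger hypothesis is unnecessary, and determines how accurate the beliefs must be. The setting is that of Kalai and Lehrer: $n\ge2$ players, finite action sets, perfect monitoring, and beliefs that treat opponents as independent. Payoffs are normalized to $[0,1]$. There are three results.

First, every subjective η-equilibrium plays ε-like a time-consistent ε-Nash equilibrium, provided that $\ln(1/\eta)\ge C\varepsilon^{-n}$. The constant $C$ is explicit and depends only on $n$ and the largest discount factor.

Second, this order is exact in the worst case over stage games. For every $n\ge2$ and every vector of discount factors, the smallest ε that can be guaranteed is of order $(\ln(1/\eta))^{-1/n}$. The stage games in the lower bound grow as η decreases.

Third, η can be chosen uniformly over all stage games and a family of discount vectors if and only if, within the family, no player can become arbitrarily patient while another stays impatient. With a common discount factor, in particular, η depends only on $n$ and ε.

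Exact subjective equilibrium is closely related to the self-confirming equilibrium of Fudenberg and Levine (1993). The approximate version arises from the learning model of Kalai and Lehrer (1993a). Later work has varied the assumptions on priors and optimization in that model; see Sandroni (1998), Norman (2022), Wyeth et al. (2025), and Kang (2026). As far as I know, the conclusions in this literature either use ε-equilibria evaluated at their first date or use a weaker closeness that neglects the distant future. Levy (2015) showed that rational learning can stay far, in the strong sense, from every exact equilibrium, so some error in the incentives is unavoidable.

Lehrer and Sorin (1998) studied time-consistent equilibria under the name *ε-consistent equilibria*, which is used below. Their work, and the recent work of Chatterjee and Lurie (2026), concerns existence. Mailath, Postlewaite, and Samuelson (2005) study the version that also imposes incentives off the path of play. No such requirement is made here.

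The proofs borrow several ideas. Self-generating payoff sets are due to Abreu, Pearce, and Stacchetti (1990), and grid approximations of them appear in Burkov and Chaib-draa (2010) and Gan and Majumdar (2025). One estimate in Proposition 1 adapts the argument of Alon et al. (2022) for identifying a deviator. Section 5 replaces randomization by deterministic sequences, as in Sorin (1986) and Fudenberg and Maskin (1991). Its example builds on the analysis of mixed actions by a long-run player in Fudenberg, Kreps, and Maskin (1990).

## 2. The Repeated Game

The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a finite action set $\Sigma_i$, a stage payoff $u_i:\Sigma\to[0,1]$ on $\Sigma=\prod_j\Sigma_j$, and a discount factor $\lambda_i\in(0,1)$. Put $\bar\lambda=\max_i\lambda_i$.

A history is a finite sequence of action profiles, and it also denotes the set of infinite plays that begin with it. A strategy $f_i$ assigns a mixed action to each history. A profile $f$ induces a measure $\mu_f$ on plays, and payoffs

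$$U_i(f)=E_{\mu_f}\Big[(1-\lambda_i)\sum_{t\ge0}\lambda_i^tu_i(a^t)\Big].$$

In a fixed game, these normalizations only rescale ε. The continuation of $f$ after $h$ is written $f|h$.

Let $m_i=\min_{\alpha_{-i}}\max_{a_i}u_i(a_i,\alpha_{-i})$, where the opponents mix independently. Player $i$ can obtain $m_i$ against any given strategies of the others. To *punish* $i$ is to play a minimizing $\alpha_{-i}$ forever, which holds him to $m_i$.

For probability measures, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. This bounds the difference between the two expectations of any $[0,1]$-valued function. The variation measure $|\mu-\nu|$ has total mass $2\|\mu-\nu\|$.

## 3. Description of the Main Result

The first two definitions follow Kalai and Lehrer (1993b).

**Definition 1.** A profile $g$ *plays δ-like* $f$ if there is a measurable set $Q$ with $\mu_g(Q),\mu_f(Q)>1-\delta$ such that $|\mu_g(A)-\mu_f(A)|\le\delta\mu_f(A)$ for all measurable $A\subseteq Q$.

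**Remark 1.** If $g$ plays δ-like $f$, then $\|\mu_g-\mu_f\|\le2\delta$. Conversely, if $\delta\le1$ and $\|\mu_g-\mu_f\|\le\delta^2/4$, then $g$ plays δ-like $f$. To see this, take densities $p_g,p_f$ with respect to $\mu_g+\mu_f$, and let $Q=\{|p_g-p_f|\le\delta p_f\}$. Then $\mu_f(Q^c)\le2\|\mu_g-\mu_f\|/\delta\le\delta/2$, and $\mu_g(Q^c)\le\delta/2+\delta^2/4<\delta$.

**Definition 2.** A *system* $G=(g;g^1,\dots,g^n)$ consists of strategy profiles such that, for every $i$, $g^i_i=g_i$ and $g_i$ is a best response to $g^i_{-i}$. The profile $g$ is a *subjective η-equilibrium* if it belongs to a system in which $g$ plays η-like every $g^i$.

**Definition 3.** A profile $f$ is an *ε-consistent equilibrium* if $f|h$ is an ε-Nash equilibrium whenever $\mu_f(h)>0$.

Repeating a Nash equilibrium of the stage game gives a 0-consistent equilibrium. Every on-path continuation of an ε-consistent equilibrium is again ε-consistent.

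**Theorem 1.** *Let $0<\varepsilon<1$ and*

$$0<\eta\le\exp\left[-\left(\frac{800\,n}{(1-\bar\lambda)\,\varepsilon}\right)^{n}\right].$$

*For every subjective η-equilibrium $g$ there is a profile $f$ such that*

*(i) $g$ plays $\eta^{1/3}$-like $f$, and in particular ε-like $f$;*

*(ii) $f$ is an ε-consistent equilibrium.*

Applying (ii) only at the empty history recovers Theorem 1 of Kalai and Lehrer (1993b). The next result shows that the order $\varepsilon^{-n}$ cannot be reduced, even if (i) is relaxed to a fixed small degree of closeness.

**Theorem 2.** *For every $n\ge2$ and every $\lambda\in(0,1)^n$ there is $c>0$ with the following property. For each $\eta\in(0,1/2]$, some stage game with payoffs in $[0,1]$, repeated with discount factors λ, has a subjective η-equilibrium that does not play $c$-like any $c(\ln(1/\eta))^{-1/n}$-consistent equilibrium.*

The dependence of the constants on $n$ and λ is not claimed to be optimal.

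Kalai and Lehrer (1993a, Theorem 1) show that if $\mu_g$ is absolutely continuous with respect to $\mu_{g^i}$, then for every $\eta>0$, along $\mu_g$-almost every play, $g|h_t$ plays η-like $g^i|h_t$ for all large $t$. Here $h_t$ is the history of length $t$. Best responses remain optimal after histories of positive believed probability, so Theorem 1 has the following consequence.

**Corollary.** *Let $G$ be a system with $\mu_g$ absolutely continuous with respect to every $\mu_{g^i}$, and let $\varepsilon>0$. Along $\mu_g$-almost every play, for all large $t$, $g|h_t$ plays ε-like an ε-consistent equilibrium.*

Truncating the game cannot prove Theorem 1, since incentives must hold at all dates. The proof instead approximates payoffs first and play second. Define the *error* and the *anticipated payoff* of a system by

$$e(G)=\sum_i\|\mu_g-\mu_{g^i}\|,\qquad v(G)=\big(U_i(g^i)\big)_{i\in N}.$$

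**Definition 4.** A repeated game has the *$(\theta,\gamma)$ payoff property* if, for every system with $e(G)\le\theta$, there is a γ-consistent equilibrium $f$ with $\|U(f)-v(G)\|_\infty\le\gamma$.

The property is preserved when θ decreases or γ increases.

**Proposition 1.** *If $R\ge4$ is a power of 2, the game has the $(\theta,\gamma)$ payoff property with $\theta=4^{-3nR^n}$ and $\gamma=10n/((1-\bar\lambda)R)$.*

**Proposition 2.** *Suppose the game has the $(\rho,\gamma)$ payoff property, where $0<\rho\le1/(2n)$. Then for every system $G$ there is a $(3\gamma+13n\rho)$-consistent equilibrium $f$ with $\|\mu_f-\mu_g\|\le5n\,e(G)/\rho^3$.*

## 4. Proofs of the Main Result

Given a system $G$, let $V_i(h)$ be player $i$'s best-response payoff against $g^i_{-i}|h$. Then $m_i\le V_i(h)\le1$, and

$$V_i(h)=\max_{a_i}E_{a_{-i}\sim g^i_{-i}(h)}\big[(1-\lambda_i)u_i(a)+\lambda_iV_i(ha)\big].\tag{1}$$

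If $\mu_{g^i}(h)>0$, then $g_i|h$ is a best response to $g^i_{-i}|h$, since otherwise $g_i$ could be improved after $h$. In that case every action in the support of $g_i(h)$ attains the maximum in (1).

When $\mu_g(h)>0$, define

$$D(h)=\frac1{\mu_g(h)}\sum_i|\mu_g-\mu_{g^i}|(h).$$

Thus $D(\emptyset)=2e(G)$.

**Lemma 1.** *Let $\mu_g(h)>0$.*

*(a) If $Z$ is a set of extensions of $h$ with positive $\mu_g$-probability, none a prefix of another, then $\sum_{z\in Z}\mu_g(z)D(z)\le\mu_g(h)D(h)$.*

*(b) For every $i$, $|\mu_{g^i}(h)/\mu_g(h)-1|\le D(h)$.*

*(c) If $D(h)<1$, then $G|h$ is a system, $v(G|h)=V(h)$, and $e(G|h)\le D(h)$.*

**Proof.** Part (a) is additivity of the variation measures, and (b) is immediate. In (c), part (b) gives $\mu_{g^i}(h)>0$ for all $i$, which yields the first two assertions. For the third, write $\mu=\mu_g$ and $\nu=\mu_{g^i}$. The triangle inequality gives

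$$2\|\mu(\cdot|h)-\nu(\cdot|h)\|\le\frac{|\mu-\nu|(h)+|\nu(h)-\mu(h)|}{\mu(h)}\le\frac{2|\mu-\nu|(h)}{\mu(h)}.$$

Now sum over $i$. ∎

The next lemma is the source of the exponent $n$.

**Lemma 2.** *Let $R=2^S$, with $S$ a positive integer, and let $W_1\supseteq W_2\supseteq\cdots$ be subsets of $[0,1]^n$. There is $j$ with $S<j\le S+2nR^n$ such that, for all $s\in\{1,\dots,S\}$, $k\in N$, and $x\in W_{j-s}$, some $y\in W_j$ satisfies*

$$|x_k-y_k|\le1/R,\qquad\|x-y\|_\infty\le2^s/R.$$

**Proof.** For each $(s,k)$, partition the cube into boxes of side $1/R$ in direction $k$ and $2^s/R$ in the other directions. There are $R(R/2^s)^{n-1}\le R^n2^{-s}$ boxes. Exclude $j$ if, for some $(s,k)$, one of these boxes meets $W_{j-s}$ but not $W_j$. The sets are nested, so such a box excludes at most $s$ values of $j$. In total at most $nR^n\sum_{s\le S}s2^{-s}<2nR^n$ values are excluded. Any remaining $j$ in the stated range works. ∎

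**Proof of Proposition 1.** Let $W_j=\{v(G):e(G)\le4^{-j}\}$. These sets are nested, and each contains the payoffs of the stage-game equilibria. Take $j$ from Lemma 2. Since $j\le3nR^n$, it suffices to approximate every $v\in W_j$. We show that $W_j$ is approximately self-generating.

Fix $v\in W_j$ and a system $G$ with $v(G)=v$ and $e(G)\le4^{-j}$. Draw $a$ from $g(\emptyset)$, and put

$$X(a)=4^jD(a),\qquad X_i(a_i)=E[X\mid a_i].$$

Lemma 1(a) gives $EX\le2$. Let $k(a)$ be a player who maximizes $X_k(a_k)$.

For each $a$ in the support of $g(\emptyset)$, choose $y(a)\in W_j$ as follows. If $X(a)>R^2$, choose it arbitrarily. Otherwise let $s\in\{0,\dots,S\}$ be least with $X(a)\le4^s$. Lemma 1(c) gives $V(a)\in W_{j-s}$. If $s=0$, take $y(a)=V(a)$. If $s\ge1$, apply Lemma 2 with $k=k(a)$, noting that $2^s<2\sqrt{X(a)}$. Hence, whenever $X(a)\le R^2$,

$$|y_{k(a)}(a)-V_{k(a)}(a)|\le1/R,\qquad\|y(a)-V(a)\|_\infty\le2\sqrt{X(a)}/R.$$

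Call an action $a_i$ in the support of $g_i(\emptyset)$ *retained* if $X_i(a_i)\le R$. Fix one and write $x=X_i(a_i)$. The Cauchy–Schwarz inequality, independence of the actions, and Markov's inequality give

$$E\big[\sqrt X\,\mathbf 1_{k(a)\ne i}\mid a_i\big]^2\le x\sum_{l\ne i}\Pr\big(X_l(a_l)\ge x\big)\le2(n-1).$$

Also $\Pr(X>R^2\mid a_i)\le1/R$. Therefore

$$E\big[|y_i(a)-V_i(a)|\bigm|a_i\big]\le\frac{2+2\sqrt{2(n-1)}}R\le\frac{3n}R.\tag{2}$$

Let $\alpha_i$ be $g_i(\emptyset)$ conditioned on the retained actions. The mass removed is at most $2/R$, so $\|\alpha_{-i}-g_{-i}(\emptyset)\|\le2(n-1)/R$. Moreover $\|g_{-i}(\emptyset)-g^i_{-i}(\emptyset)\|\le4^{-j}\le1/R$. Put $\beta=5n/R$. From (1), (2), and $V_i\ge m_i$ we obtain

$$\Big|E_{\alpha_{-i}}\big[(1-\lambda_i)u_i(a)+\lambda_iy_i(a)\big]-v_i\Big|\le\beta\quad\text{for retained }a_i,\tag{3}$$

$$(1-\lambda_i)u_i(a_i,\alpha_{-i})+\lambda_im_i\le v_i+\beta\quad\text{for all }a_i.\tag{4}$$

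Make these choices for every $v\in W_j$, and define profiles $f^v$ as follows. Begin with the mixed action α chosen for $v$. If all realized actions are retained, continue with $f^{y(a)}$. If exactly one player uses another action, punish him. Otherwise continue arbitrarily.

Let $A_i=\sup_v|U_i(f^v)-v_i|$ and $B_i=\sup_{v,\sigma}(U_i(\sigma,f^v_{-i})-v_i)^+$. By (3), $A_i\le\beta+\lambda_iA_i$. By (3) and (4), $B_i\le\beta+\lambda_iB_i$. Both are therefore at most $\beta/(1-\bar\lambda)=\gamma/2$. So every $f^v$ is a γ-Nash equilibrium with payoff within γ of $v$. Its on-path continuations belong to the same family, so it is γ-consistent. ∎

To pass from payoffs to play, we follow $g$ while the forecasts remain very accurate. When they begin to deteriorate, we switch to a consistent equilibrium with nearly the anticipated payoffs. The difficulty is that accuracy can be lost in a single period, and a player may try to bring this about. We therefore also switch when the accumulated risk of such a loss passes a threshold.

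**Proof of Proposition 2.** We may assume $D(\emptyset)\le\rho^3$. Otherwise the distance bound exceeds one, and a repeated stage equilibrium will do.

*Construction.* Call a history of positive $\mu_g$-probability *wild* if $D>\rho$ there. For $\mu_g(h)>0$, let $p(h)$ be the probability under $g(h)$ that $ha$ is wild. For $a_i$ in the support of $g_i(h)$, let $q_i(h,a_i)$ be the same probability conditional on $a_i$. Let $r_i(h)$ be the $g_i(h)$-probability of the actions with $q_i(h,a_i)>\rho$. Lemma 1(a) and Markov's inequality give

$$p(h)\le D(h)/\rho,\qquad r_i(h)\le p(h)/\rho.\tag{5}$$

On histories of positive $\mu_g$-probability, define a counter by $c(\emptyset)=0$ and

$$c(ha)=c(h)+\sum_i\big[r_i(h)+q_i(h,a_i)\big].$$

Call $h$ *active* if $\mu_g(h)>0$ and every prefix of $h$, including $h$ itself, has $D\le\rho^3$ and $c\le\rho$.

At an active $h$, (5) gives $r_i(h)\le\rho$. There, let $f_i(h)$ be $g_i(h)$ conditioned on $q_i(h,a_i)\le\rho$. If $h$ is active and $ha$ is not, define $f|ha$ by these rules.

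1. If $a$ is in the support of $f(h)$ and $ha$ is not wild, play a γ-consistent equilibrium with payoff within γ of $V(ha)$. One exists by Lemma 1(c) and the payoff property.
2. If $a$ is in the support of $f(h)$ and $ha$ is wild, repeat a stage equilibrium.
3. If exactly one player left the support of $f(h)$, punish him. If several did, continue arbitrarily.

*Closeness.* Let $F$ be the set of plays all of whose prefixes are active. For $\mu_g$-almost every play outside $F$, the first inactive prefix has $D>\rho^3$ or $c>\rho$. The first possibility has probability at most $D(\emptyset)/\rho^3$, by Lemma 1(a).

For the second, the expected sum of the increments of $c$ made at active histories is

$$\sum_{h\text{ active}}\mu_g(h)\sum_i[r_i(h)+p(h)]\le\frac{2n}\rho\sum_{h\text{ active}}\mu_g(h)p(h)\le\frac{2nD(\emptyset)}{\rho^2}.$$

The last step applies Lemma 1(a) to the wild successors of active histories. Markov's inequality now gives

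$$\mu_g(F^c)\le(2n+1)D(\emptyset)/\rho^3\le5n\,e(G)/\rho^3.$$

An active history contains no action with $q_i>\rho$, since such an action takes the counter above ρ. Thus $\mu_f(h)\ge\mu_g(h)$ for active $h$. Summing over long active histories and taking limits gives $\mu_f(A\cap F)\ge\mu_g(A\cap F)$ for cylinders $A$, and hence for all measurable $A$. It follows that $\|\mu_f-\mu_g\|\le\mu_g(F^c)$.

*Incentives.* At an inactive history on the path of $f$, rule 1 or rule 2 is in force, and the continuation is a γ-Nash equilibrium.

Fix an active $h_0$, a player $i$, and a positive integer $T$. Let σ be either $f_i$ or a pure strategy. Starting at $h_0$, stop at the first history $z$ such that

- $z$ is inactive, or
- $z$ is active and σ prescribes an action outside the support of $f_i(z)$, or
- $T$ periods have passed.

Let $P$ and $P'$ be the distributions of $z$ under $(\sigma,f_{-i})$ and $(\sigma,g^i_{-i})$. If $P(z)>0$, all actions between $h_0$ and $z$ lie in the supports of $f$.

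Consider an active $h$ and an action $a_i$ in the support of $f_i(h)$. Under $f_{-i}(h)$, the probability that $ha$ is wild is at most $q_i(h,a_i)/(1-\rho)^{n-1}\le2q_i(h,a_i)$. Along a path with $P(z)>0$, the terms $q_i$ sum to at most $2\rho$. Indeed, the last term is at most ρ, and the earlier ones are included in the counter of an active history. Hence

$$P(z\text{ is wild})\le4\rho.\tag{6}$$

In the same way, the terms $r_j(h)$ with $j\ne i$ sum to at most $n\rho$ along such a path. Put $L=\mu_{g^i}/\mu_g$. If $P(z)>0$ and $z$ is not wild, Lemma 1(b) gives

$$\frac{P'(z)}{P(z)}=\frac{L(z)}{L(h_0)}\prod_h\prod_{j\ne i}(1-r_j(h))\ge\frac{1-\rho}{1+\rho}(1-n\rho)\ge1-(n+2)\rho.$$

Here $h$ runs from $h_0$ to the predecessor of $z$. Together with (6), this shows that $\|P-P'\|\le(n+6)\rho$.

For $z=h_0a^0\cdots a^{\ell-1}$, put

$$\Phi(z)=(1-\lambda_i)\sum_{t<\ell}\lambda_i^tu_i(a^t)+\lambda_i^\ell V_i(z)\in[0,1].$$

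Iterating (1) gives $E_{P'}\Phi\le V_i(h_0)$. Equality holds for $\sigma=f_i$, because at active histories $f_i$ uses only actions that attain the maximum in (1).

Let $\pi(z)$ be the continuation payoff of σ against $f_{-i}$ at $z$. Then $\pi(h_0)$ is obtained from $E_P\Phi$ by replacing $V_i(z)$ with $\pi(z)$. The effect of this replacement is bounded as follows.

- If rule 1 applies at $z$, then $\pi(z)\le V_i(z)+2\gamma$. If also $\sigma=f_i$, then $\pi(z)\ge V_i(z)-\gamma$.
- If $z$ is active and σ leaves the support there, player $i$ is punished. Lemma 1(c) gives $\|f_{-i}(z)-g^i_{-i}(z)\|\le(n-1)\rho+D(z)\le n\rho$. So (1) and $V_i\ge m_i$ imply $\pi(z)\le V_i(z)+n\rho$. This case does not arise for $\sigma=f_i$.
- Wild histories change the expectation by at most $4\rho$, and the remaining histories by at most $\lambda_i^T$.

Let $T\to\infty$. After $h_0$, every pure strategy earns at most $V_i(h_0)+2\gamma+(2n+10)\rho$, while $f_i$ earns at least $V_i(h_0)-\gamma-(n+10)\rho$. The difference is at most $3\gamma+13n\rho$. ∎

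**Proof of Theorem 1.** Let $R$ be the least power of 2 with $R\ge40n/((1-\bar\lambda)\varepsilon)$. Then

$$\eta\le e^{-(10R)^n}\le e^{-50nR^n}\le4^{-36nR^n}.$$

Put $\rho=\eta^{1/12}$, so that $\rho\le4^{-3nR^n}\le R^{-2}$. By Proposition 1, the game has the $(\rho,\varepsilon/4)$ payoff property. Also $13n\rho\le\varepsilon/4$.

By Remark 1, $g$ belongs to a system with error at most $2n\eta$. Proposition 2 gives an ε-consistent equilibrium $f$ with

$$\|\mu_f-\mu_g\|\le10n^2\eta^{3/4}=10n^2\rho\,\eta^{2/3}\le\eta^{2/3}/4.$$

By Remark 1 again, $g$ plays $\eta^{1/3}$-like $f$. Finally, $\eta^{1/3}\le\rho\le\varepsilon$. ∎

The lower bound uses a chain of order $\varepsilon^{-n}$ payoff vectors. Each is supported by a chance of moving to the preceding one, and the bottom vector is supported only by a false belief. The beliefs are accurate because the bottom is very unlikely to be reached. A consistent equilibrium cannot neglect it.

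**Proof of Theorem 2.** Write $\langle x\rangle=\sum_ix_i$, and set

$$\kappa=\min_i\min(\lambda_i,1-\lambda_i),\quad p=2^{1-n},\quad r=\frac\kappa{20n},\quad C=1+\frac{10}{\kappa p}.$$

For an even integer $M\ge n$, let $\Delta=r/M$ and $\varepsilon=\Delta/(3(C+2))$. Note that $3n\varepsilon\le\Delta\le r/n$. List the vectors with coordinates in $\{0,\Delta,2\Delta,\dots\}$ and sum at most $r$ as $x^0=0,x^1,\dots,x^K$, in order of nondecreasing sum.

*The stage game.* Payoffs will be rescaled to $[0,1]$ at the end. Player $i$'s payoff depends on his own action and that of player $i+1$, with indices modulo $n$. Each player has three kinds of actions.

- A pair $(k,b)$, with $1\le k\le K$ and $b\in\{0,1\}$, has *label* $k$. It pays $(x_i^k-\lambda_i)/(1-\lambda_i)$ if $b=0$, and $(x_i^k-\lambda_ipx_i^{k-1})/(1-\lambda_i)$ if $b=1$.
- A nonempty set $S\subseteq N$ has label $S$ and pays $\mathbf 1_{i\in S}$.
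- Two *tests*, $+$ and $-$, have no label. Test $\pm$ pays $x_i^k/(1-\lambda_i)\pm(b-\frac12)$ against $a_{i+1}=(k,b)$. It pays $\mathbf 1_{i\in S}$ against $a_{i+1}=S$, and 1 against a test.

In addition, a player who uses a labelled action is fined $40/\kappa$ unless the next player's action has the same label. All payoffs lie in $[-41/\kappa,1]$. Mixing the tests equally guarantees at least 0. Each profile $(S,\dots,S)$ is a stage equilibrium.

*A subjective equilibrium.* Let $k_0$ be the last index with $\langle x^{k_0}\rangle\le r/2$. Then

$$k_0=\binom{M/2+n}{n}-1\ge\frac{(M/2)^n}{n!}.$$

The profile $g$ starts in state $k_0$. In a state $k\ge1$, everyone mixes $(k,0)$ and $(k,1)$ equally. If all play $(k,1)$, the next state is $k-1$. If all use label $k$ and the set $S$ of those playing $(k,0)$ is nonempty, the next state is $S$. If only player $i$ fails to use label $k$, it is $N\setminus\{i\}$. Otherwise it is $N$.

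Each state $S$ is absorbing, and everyone plays $S$ there. State 0 is also absorbing. There player $i$ plays $N\setminus\{i\}$ and believes that everyone plays that same action. His beliefs are correct in all other states.

Under these beliefs, $i$'s optimal value is $\mathbf 1_{i\in S}$ in state $S$ and $0=x_i^0$ in state 0. By induction it is $x_i^k$ in state $k$: both actions with label $k$ and both tests yield exactly $x_i^k$, and all other actions yield a negative payoff. Thus $g_i$ is a best response.

Truth and beliefs agree on the plays that never reach state 0, and these have probability $1-2^{-nk_0}$. So $g$ is a subjective η-equilibrium for every $\eta>2^{-nk_0}$. Everyone is in fact fined in state 0, and hence

$$\langle U(g)\rangle\le\langle x^{k_0}\rangle\le r/2.\tag{7}$$

*Consistent equilibria pay more.* The payoff $v$ of any ε-consistent equilibrium satisfies $v_i\ge-\varepsilon$ for all $i$. Let $[v]$ be obtained by rounding each $v_i+2\varepsilon$ down to a multiple of Δ. We claim that $[v]$ is never in the list.

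Suppose otherwise, and choose an ε-consistent $f$ whose payoff $v$ has $[v]=x^k$ with $k$ minimal. Then $v_i+\varepsilon<2r$, and $\langle v\rangle<\langle x^k\rangle+n\Delta\le2r$.

Put $\alpha=f(\emptyset)$. Let $z_i\ge0$ be $i$'s best-response payoff against $f_{-i}$, and let $Q_i(a_i)\le z_i$ be his payoff from playing $a_i$ and then following $f_i$. The ε-Nash condition implies

$$\sum_{a_i}\alpha_i(a_i)\big(z_i-Q_i(a_i)\big)\le\varepsilon,\tag{8}$$

$$(1-\lambda_i)u_i(\pm,\alpha_{i+1})\le v_i+\varepsilon.\tag{9}$$

For (9), player $i$ uses a test and then guarantees himself 0.

Let $t_j$ be the probability that $j$ uses a test. Averaging (9) over the two signs gives $t_j\le2r/\kappa\le1/20$. Since $v_i\ge-1$ and no payoff exceeds 1, player $i$ is fined in the first period with probability at most $1/20$. So players $i$ and $i+1$ use the same label with probability at least $9/10$. By independence, each player gives some label probability at least $9/10$, and these labels coincide.

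This common label is not a set $S$, since (9) would then give $2r>9\kappa/10$ for $i\in S$. It is therefore an index $l\ge1$. An action with any other label is fined with probability at least $9/10$, so it has $Q_i\le-1$. By (8), each player gives such actions total probability at most ε.

Put $\delta_j=t_j+|\alpha_j(l,1)-\alpha_j(l,0)|$. With the favorable sign, the left side of (9) is at least

$$x_i^l(1-t_{i+1}-\varepsilon)+\kappa t_{i+1}+\frac\kappa2\big|\alpha_{i+1}(l,1)-\alpha_{i+1}(l,0)\big|-\frac\varepsilon2.$$

Since $x_i^l\le r\le\kappa/2$, this yields

$$v_i+2\varepsilon\ge x_i^l+\frac\kappa2\delta_{i+1}.\tag{10}$$

In particular $x^l\le x^k$ in every coordinate, so $l\le k$. Let $s=\langle v\rangle-\langle x^l\rangle$. Summing (10) gives

$$\zeta:=\sum_j(\delta_j+\varepsilon)\le\frac2\kappa(s+3n\varepsilon)\le\frac{6r}\kappa\le\frac12.$$

Consequently $\alpha_j(l,b)\ge(1-\delta_j-\varepsilon)/2\ge1/4$ for all $j$ and $b$.

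The profile in which everyone plays $(l,1)$ is thus on the path of $f$. The continuation after it is ε-consistent; let $w$ be its payoff. Conditional on $a_i=(l,1)$, this profile has probability $p_i\ge p(1-\zeta)$.

On-path continuation payoffs lie in $[-\varepsilon,1]$. The two actions with label $l$ incur the same expected loss $F_i$ from the first-period fine. Hence

$$Q_i(l,0)\le x_i^l-F_i,\qquad Q_i(l,1)\ge x_i^l-\lambda_ipx_i^{l-1}-F_i+\lambda_i(p_iw_i-\varepsilon).$$

By (8), $Q_i(l,1)\le z_i\le Q_i(l,0)+4\varepsilon$. Therefore $p_iw_i\le px_i^{l-1}+5\varepsilon/\kappa$, which gives $w_i\le x_i^{l-1}+2\zeta r+10\varepsilon/(\kappa p)$. Since $2\zeta r\le s/(5n)+\varepsilon$, we obtain

$$w_i+2\varepsilon\le x_i^{l-1}+\frac s{5n}+\frac\Delta3.\tag{11}$$

If $s\le2n\Delta$, then (11) gives $[w]\le x^{l-1}$ in every coordinate. If $s>2n\Delta$, summing (11) gives

$$\langle[w]\rangle\le\langle x^l\rangle+\frac s5+\frac{n\Delta}3=\langle v\rangle-\frac{4s}5+\frac{n\Delta}3<\langle x^k\rangle.$$

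In both cases $[w]$ is in the list with an index below $k$. This contradiction proves the claim.

*Conclusion.* By the claim, the payoff of every ε-consistent $f$ satisfies $\langle U(f)\rangle\ge r+\Delta-2n\varepsilon\ge r$. By (7), some player's payoffs under $f$ and $g$ differ by at least $r/(2n)$. Payoffs lie in an interval of length $42/\kappa$, so $\|\mu_f-\mu_g\|\ge\kappa r/(84n)$. By Remark 1, $g$ does not play $c$-like $f$ when $c<\kappa r/(168n)$.

Given $\eta\le1/2$, take the least even $M\ge n$ with $2^{-n(M/2)^n/n!}<\eta$. Then $M$ is at most a constant, depending on $n$, times $(\ln(1/\eta))^{1/n}$. Rescaling payoffs to $[0,1]$ replaces ε by $\kappa\varepsilon/42$, which is a constant depending on $n$ and λ, divided by $M$. The theorem follows for small enough $c$. ∎

## 5. Uniformity in the Discount Factors

The bound in Theorem 1 deteriorates as $\bar\lambda\to1$. This section shows that a dependence on the discount factors is unavoidable only when very patient players face impatient ones.

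**Definition 5.** A set $\Lambda\subseteq(0,1)^n$ is *uniform* if for every $\varepsilon>0$ there is $\eta>0$ such that, for every stage game with payoffs in $[0,1]$ and every $\lambda\in\Lambda$, each subjective η-equilibrium plays ε-like an ε-consistent equilibrium.

**Theorem 3.** *A set Λ is uniform if and only if it contains no sequence along which $\max_i\lambda_i\to1$ while $\min_i\lambda_i$ stays bounded away from 1. In particular, the set of all common discount factors is uniform.*

**Lemma 3.** *Let $0<\gamma<1$ and $L=\lceil4n/\gamma^2\rceil$. If $1-\lambda_i\le\gamma/(8L)$ for all $i$, the game has the $(\gamma/4,\gamma)$ payoff property.*

**Proof.** Let $e(G)\le\gamma/4$, and put $x_t=E_{\mu_g}u(a^t)$. Divide time into blocks of $L$ periods. Within a block, draw action profiles $b^t$ independently, each with the $\mu_g$-distribution of $a^t$. The block sum of $d_t=u(b^t)-x_t$ has expected squared Euclidean norm at most $nL/4$. In each block, fix a realization for which the norm is at most $\sqrt{nL}/2$.

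Over any $\ell$ consecutive periods, each coordinate of the sum of the $d_t$ is then at most $2L+\ell\gamma/4$ in absolute value. Hence, for all $t$,

$$\Big|(1-\lambda_i)\sum_{s\ge0}\lambda_i^sd_{t+s,i}\Big|=\Big|(1-\lambda_i)^2\sum_{\ell\ge1}\lambda_i^{\ell-1}\sum_{s<\ell}d_{t+s,i}\Big|\le2L(1-\lambda_i)+\frac\gamma4\le\frac\gamma2.$$

Under $\mu_{g^i}$, player $i$'s expected continuation payoff at date $t$ is $EV_i(h_t)\ge m_i$, and at date 0 it is $v_i(G)$. Passing to $\mu_g$ changes it by at most $\gamma/4$. So the path $(b^t)$ pays within $3\gamma/4$ of $v(G)$, and all of $i$'s continuation payoffs along it are at least $m_i-3\gamma/4$.

Let the players follow this path and punish a unilateral deviator. From the date of his deviation, a player earns at most $m_i+(1-\lambda_i)\le m_i+\gamma/4$. This profile is therefore γ-consistent. ∎

**Proof of Theorem 3.** Suppose Λ contains no such sequence. Fix $\varepsilon\in(0,1)$ and put $\gamma=\varepsilon/4$. On the part of Λ not covered by Lemma 3, $\bar\lambda$ is bounded away from 1. Lemma 3 and Proposition 1 therefore give one $\rho\in(0,\gamma/(13n)]$ such that all games with $\lambda\in\Lambda$ have the $(\rho,\gamma)$ payoff property. By Proposition 2 and Remark 1, $\eta=\rho^3\varepsilon^2/(40n^2)$ meets Definition 5.

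Conversely, suppose there is such a sequence. After passing to a subsequence and renaming the players, $1-\lambda_1\ge d>0$ and $\lambda_2\to1$. Put $b=4/d$ and $c=d/8$. Players 1 and 2 play the following game, with player 1 choosing the row. Any other players have one action, zero payoffs, and correct beliefs.

| | Heads | Tails |
|---|---|---|
| Work | $0,\ 1$ | $0,\ -1$ |
| Reward | $0,\ 2$ | $0,\ 2$ |
| Bet | $-1,\ b+1$ | $1,\ b+1$ |
| Harm | $-1,\ -1$ | $-1,\ -1$ |

*A subjective equilibrium.* Assume $\lambda_2\ge2/3$. Let $\xi_t=1$ if player 2 plays Heads at date $t$, and $\xi_t=-1$ otherwise. Set $w_0=c/2$ and

$$w_{t+1}=\big(w_t-(1-\lambda_2)\xi_t\big)/\lambda_2.$$

Until $w_t$ first leaves $(0,1)$, player 1 plays Work and player 2 mixes equally. The exit value $w$ lies in $[1,2]$ or in $[-1,0]$. After the exit, player 2 always plays Heads.

Because $\lambda_2\ge1/2$, every number in $[0,1]$ is the discounted average of a sequence of zeros and ones. If $w\in[1,2]$, player 1 follows a fixed sequence of Work and Reward that is worth exactly $w$ to player 2. If $w\in[-1,0]$, player 1 plays Work forever, but player 2 expects a fixed sequence of Work and Harm worth $w$. All other beliefs are correct.

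Player 1 earns 0. He cannot earn more, since Tails never has probability above $1/2$. Under player 2's beliefs, Heads is optimal after the exit, and before it both actions yield $w_t$. So both players optimize.

We have $\lambda_2^tw_t=w_0-(1-\lambda_2)\sum_{s<t}\lambda_2^s\xi_s$. By Kolmogorov's inequality, the probability of exiting at the lower end is at most $(1-\lambda_2)/w_0^2$. Along the sequence, these profiles $g$ are therefore subjective η-equilibria with $\eta\to0$, and $U_2(g)\to c/2$.

*Consistent equilibria pay player 2 more.* Let $f$ be ε-consistent with $\varepsilon\le c/b$. At an on-path history $h$, let $y(h)=U_1(f|h)$ and $Y=y(h)+\varepsilon$. Let $x$ be the probability of Work and $q$ the probability of Tails. Player 1 can choose Work or Bet now and Work thereafter, so

$$Y\ge d(2q-1)^+.\tag{12}$$

Put $B=b\lambda_1/(1-\lambda_1)\le b/d$, and define

$$\psi(a)=u_2(a)+B\big(y(ha)-y(h)\big).$$

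We claim that some action in the support of $f_2(h)$ gives ψ an expectation of at least $c$ against $f_1(h)$.

The function $u_2-bu_1$ equals $-1$ at (Work, Tails) and is at least 1 elsewhere. Using $y(h)=(1-\lambda_1)Eu_1+\lambda_1Ey(ha)$ and (12), we get

$$E\psi=E[u_2-bu_1]+by(h)\ge(1-x)-x(2q-1)+bY-c\ge(1-x)+\tfrac34bY-c.$$

If $E\psi\ge c$, the claim holds. Otherwise $1-x<2c$ and $bY<3c$. Then (12) gives $q<1$, so Heads is in the support. Since $y(ha)\ge-\varepsilon$ on the path,

$$E[\psi\mid\text{Heads}]\ge1-2(1-x)-BY\ge1-4c-3c/d\ge\tfrac18\ge c.$$

This proves the claim.

Let player 2 always choose such an action. Play then stays among histories of positive $\mu_f$-probability. Since $|y|\le1$, summation by parts gives $\big|\sum_t\lambda_2^t(y(h_{t+1})-y(h_t))\big|\le2$. This strategy therefore earns at least $c-2B(1-\lambda_2)$. As $\varepsilon\le c/4$,

$$U_2(f)\ge\frac{3c}4-\frac{2b}d(1-\lambda_2).$$

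Far along the sequence, $U_2(f)-U_2(g)\ge c/8$ for every such $f$, so $\|\mu_f-\mu_g\|\ge c/(8(b+2))$. The stage game is fixed along the sequence. Rescaling it to $[0,1]$ and applying Remark 1 shows that Λ is not uniform. ∎

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990): "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica*, 58, 1041–1063.

Alon, N., B. Gunby, X. He, E. Shmaya, and E. Solan (2022): "Identifying the Deviator," arXiv:2203.03744.

Burkov, A., and B. Chaib-draa (2010): "An Approximate Subgame-Perfect Equilibrium Computation Technique for Repeated Games," arXiv:1002.1718.

Chatterjee, K., and D. Lurie (2026): "ε-Consistent Nash Equilibria in Weakly Communicating Multiplayer Partially Observable Stochastic Games with Borel Payoffs," arXiv:2612.34725.

Fudenberg, D., D. Kreps, and E. Maskin (1990): "Repeated Games with Long-Run and Short-Run Players," *Review of Economic Studies*, 57, 555–573.

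Fudenberg, D., and D. Levine (1993): "Self-Confirming Equilibrium," *Econometrica*, 61, 523–545.

Fudenberg, D., and E. Maskin (1991): "On the Dispensability of Public Randomization in Discounted Repeated Games," *Journal of Economic Theory*, 53, 428–438.

Gan, J., and R. Majumdar (2025): "Value-Set Iteration: Computing Optimal Correlated Equilibria in Infinite-Horizon Multi-Player Stochastic Games," arXiv:2506.07186.

Kalai, E., and E. Lehrer (1993a): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

——— (1993b): "Subjective Equilibrium in Repeated Games," *Econometrica*, 61, 1231–1240.

Kang, E. H. (2026): "Reasonably Reasoning AI Agents Can Avoid Game-Theoretic Failures in Zero-Shot, Provably," arXiv:2603.18563.

Lehrer, E., and S. Sorin (1998): "ε-Consistent Equilibrium in Repeated Games," *International Journal of Game Theory*, 27, 231–244.

Levy, Y. J. (2015): "Limits to Rational Learning," *Journal of Economic Theory*, 160, 1–23.

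Mailath, G., A. Postlewaite, and L. Samuelson (2005): "Contemporaneous Perfect Epsilon-Equilibria," *Games and Economic Behavior*, 53, 126–140.

Norman, T. (2022): "The Possibility of Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 136, 142–152.

Sandroni, A. (1998): "Necessary and Sufficient Conditions for Convergence to Nash Equilibrium: The Almost Absolute Continuity Hypothesis," *Games and Economic Behavior*, 22, 121–147.

Sorin, S. (1986): "On Repeated Games with Complete Information," *Mathematics of Operations Research*, 11, 147–160.

Wyeth, C., M. Hutter, J. Leike, and J. Taylor (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
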